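\documentclass{amsart}
\usepackage{amsthm,amsmath,amssymb}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\Yo{\mathcal{Y}^{\circ}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Quasipotential of a modified loss network]{A maximum principle for the quasipotential of a modified loss network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Tibi showed that, near a stable equilibrium, the Lyapunov function of the loss network of Antunes \emph{et al.} equals, up to a constant, the quasipotential of a modified process in which each move of a customer is split into a departure and an arrival.

A short proof is given that solves no differential equation and uses no stability theorem. The action of a straight segment is estimated, and a continuous function is then maximized on a compact set.

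For an isolated equilibrium, which is the setting of the original proof, only calculus is needed. Two classical facts of real analytic geometry extend the argument to local minima that are not isolated.
\end{abstract}

\maketitle

\section{Introduction}

A large network whose mean field limit has several stable equilibria is expected to spend very long periods near each of them. In the theory of Freidlin and Wentzell~\cite{FW}, the length of these periods is governed by the \emph{quasipotential} $V(y_0,y)$, the least action needed to travel from an equilibrium $y_0$ to a state $y$. This quantity is an infimum over paths of arbitrary duration, and it can seldom be computed.

Antunes, Fricker, Robert and Tibi~\cite{AFRT} studied a multistable loss network with mobile customers, and found an explicit Lyapunov function $g$ for its limit. Tibi~\cite[Theorem 3.1]{Tibi} then considered a modified process with the same limit. She proved that $g$ solves the stationary Hamilton--Jacobi equation of this process, and that $V(y_0,y)=g(y)-g(y_0)$ near every stable equilibrium $y_0$. Explicit solutions of the same equation were later given for the wider class of locally Gibbs systems in~\cite{BDFR}.

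The inequality $V\ge g-g(y_0)$ follows quickly from the Hamilton--Jacobi equation, at least along paths that avoid the boundary of the state space. The work lies in the opposite inequality. Following~\cite{FW}, the proof in~\cite{Tibi} has three stages. A reversed dynamics is introduced, with its own Hamiltonian and Lagrangian. Its trajectories are shown to converge to $y_0$ by Lyapunov's stability theorem, and one of them is run backwards. Finally, since this trajectory takes infinite time to leave $y_0$, it is truncated and joined to $y_0$ by a short path of small action.

The shortest version known to us uses the symmetry of the Hamiltonian under detailed balance~\cite{DMRH,MPR,GL}. The reversed dynamics is then the original one, which lightens the first stage and leaves the other two in place. See also~\cite[Section 2.3]{BGN} for diffusions, and~\cite{Banerjee} for a recent use of the same scheme in infinite dimension.

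\medskip

The purpose of this paper is to show that \emph{the short path alone is enough}. One inequality bounds the action of a straight segment. For segments of unit speed, it shows that $V(y_0,\cdot)$ is continuous away from the boundary. For segments parallel to the drift, it shows that on a suitable compact neighborhood of $y_0$ the function $V(y_0,\cdot)-(1+\varepsilon)g$ can be maximal only at an equilibrium. The theorem follows as $\varepsilon\to0$. No trajectory is constructed, so neither its convergence nor its truncation has to be discussed.

The symmetry of the Hamiltonian is taken from the works just cited. The factor $1+\varepsilon$ is the scaling device of Ishii's uniqueness proof for eikonal equations~\cite{Ishii}. The principle that a solution is determined by its values on a distinguished set, here the equilibria, belongs to weak KAM theory~\cite{FS}. Only these ideas are borrowed: no result on viscosity solutions is used.

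Two points left implicit in~\cite{Tibi} are also treated. Paths may touch the boundary, where $\nabla g$ is not defined, and a translation of the argument of $g$ deals with them. Moreover, the proof in~\cite{Tibi} relies on the critical points of $g$ being isolated, a property stated there without details. It is shown below that the theorem holds whether or not this is so. Like the original theorem, the result concerns the variational problem defining $V$. No large deviation principle is assumed or proved.

\medskip

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} contains the theorem and its complete proof in the setting of~\cite{Tibi}, that of an isolated equilibrium. Section~\ref{sec:nonisolated} serves only to remove the isolation assumption.

\section{Split moves, local balance}\label{sec:model}

\subsection{The modified process}

The network of~\cite{AFRT} has $N$ nodes of capacity $C$ and $K$ classes of customers. A class $k$ customer needs $A_k$ units of capacity, with $1\le A_k\le C$. Such customers arrive at each node at rate $\lambda_k>0$, complete service at rate $\mu_k\ge0$, and move to another node, chosen uniformly, at rate $\gamma_k\ge0$, where $\mu_k+\gamma_k>0$. A customer who finds no room is lost. The state of a node and the empirical distribution of the nodes belong respectively to
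\[
\X=\Big\{n\in\N^K:\sum_k n_kA_k\le C\Big\}
\quad\text{and}\quad
\Y=\Big\{y\in[0,\infty)^{\X}:\sum_n y_n=1\Big\}.
\]
Let $\Yo$ be the set of points of $\Y$ with positive coordinates. Write $f_k$ and $e_n$ for the unit vectors of $\R^K$ and $\R^{\X}$, and set $[I_k,y]=\sum_n n_ky_n$.

In the modified process of~\cite{Tibi}, the departure and the arrival that make up a move occur separately. The empirical distribution jumps from $y$ to $y+z/N$ at rate $Nr_y(z)+O(1)$, where, for $n$ and $n+f_k$ in $\X$,
\begin{align*}
r_y(e_{n+f_k}-e_n)&=(\lambda_k+\gamma_k[I_k,y])\,y_n,\\
r_y(e_n-e_{n+f_k})&=(\mu_k+\gamma_k)(n_k+1)\,y_{n+f_k}.
\end{align*}
These formulas will be used for all $y\in[0,\infty)^{\X}$. They are polynomials in $y$ with non-negative coefficients, and are positive when all the $y_n$ are.

The set $Z$ of the above jumps satisfies $Z=-Z$. Since any node can be emptied one customer at a time, $Z$ spans
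\[
E=\Big\{v\in\R^{\X}:\sum_n v_n=0\Big\}.
\]
All gradients are projected orthogonally onto $E$, and balls and neighborhoods are relative to the hyperplane containing $\Y$. (In~\cite{Tibi} one coordinate is dropped instead. This is a linear change of coordinates, which does not affect the theorem.)

The original and the modified processes have the same mean field limit,
\[
\dot y=m_y,\qquad m_y=\sum_{z\in Z}z\,r_y(z).
\]
An \emph{equilibrium} is a point $y\in\Y$ such that $m_y=0$. Every equilibrium lies in $\Yo$. Indeed, if $y_n=0$, then the $n$th coordinate of $m_y$ is a combination, with positive coefficients, of the $y_{n\pm f_k}$ for which $n\pm f_k\in\X$. These would all vanish, and so, step by step, would every coordinate of $y$.

\subsection{The Lyapunov function}

The function found in~\cite{AFRT} is
\[
g(y)=\sum_{n\in\X}y_n\log(n!\,y_n)-\sum_{k=1}^K\int_0^{[I_k,y]}\log\frac{\lambda_k+\gamma_ku}{\mu_k+\gamma_k}\,du,
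\]
where $n!=\prod_k n_k!$. It is continuous on $[0,\infty)^{\X}$ and analytic on $(0,\infty)^{\X}$. As in~\cite{AFRT,Tibi}, an equilibrium is called \emph{stable} if it is a local minimum of $g$ on $\Y$.

Differentiation gives
\[
\frac{\partial g}{\partial y_{n+f_k}}-\frac{\partial g}{\partial y_n}
=\log\frac{(\mu_k+\gamma_k)(n_k+1)\,y_{n+f_k}}{(\lambda_k+\gamma_k[I_k,y])\,y_n}.
\]
This is the local balance relation, already observed in~\cite{AFRT,Tibi}:
\begin{equation}\label{eq:balance}
r_y(z)\,e^{\langle\nabla g(y),z\rangle}=r_y(-z)\qquad\big(y\in(0,\infty)^{\X},\ z\in Z\big).
\end{equation}

\section{Straight segments, maximum principle}\label{sec:main}

For $y\in\Y$ and $\alpha,\beta\in E$, the Hamiltonian and the Lagrangian of the modified process are
\[
H(y,\alpha)=\sum_{z\in Z}r_y(z)\big(e^{\langle\alpha,z\rangle}-1\big),
\qquad
L(y,\beta)=\sup_{\alpha\in E}\big[\langle\alpha,\beta\rangle-H(y,\alpha)\big].
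\]
The action of an absolutely continuous path $\varphi:[0,T]\to\Y$ is $\int_0^TL(\varphi_s,\dot\varphi_s)\,ds$. The quasipotential $V(y_0,y)$ is the infimum of the action over all $T>0$ and all such paths from $y_0$ to $y$.

\begin{thm}[Tibi]\label{thm:main}
For the modified process, the following holds.

(i) For every $y\in\Yo$,
\[
H(y,\nabla g(y))=0\qquad\text{and}\qquad \nabla g(y)=0\Longleftrightarrow m_y=0.
\]

(ii) If $y_0$ is a stable equilibrium, then $V(y_0,y)=g(y)-g(y_0)$ for all $y$ in some neighborhood of $y_0$.
\end{thm}

\begin{remark}\label{rem:convex}
The proof uses the convexity of $H$ in the following form. For every compact $B\subset\Yo$ there is $\kappa>0$ such that
\begin{equation}\label{eq:convex}
H(y,\alpha)\ge\langle\alpha,m_y\rangle+\kappa|\alpha|^2\qquad(y\in B,\ \alpha\in E).
\end{equation}
Indeed, let $a>0$ be a lower bound for the rates on $B$. Since $e^u-1-u\ge0$ and $Z=-Z$,
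\[
H(y,\alpha)-\langle\alpha,m_y\rangle
\ge a\sum_z\big(e^{\langle\alpha,z\rangle}-1-\langle\alpha,z\rangle\big)
=a\sum_z\big(\cosh\langle\alpha,z\rangle-1\big)
\ge\frac a2\sum_z\langle\alpha,z\rangle^2,
\]
and the last quadratic form is positive definite because $Z$ spans $E$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By~\eqref{eq:balance} and the substitution $z\to-z$,
\begin{equation}\label{eq:sym}
H(y,\nabla g(y)-\alpha)=H(y,\alpha)\qquad(y\in\Yo,\ \alpha\in E).
\end{equation}
Taking $\alpha=0$ gives $H(y,\nabla g(y))=0$. Then~\eqref{eq:convex} with $\alpha=\nabla g(y)$ reads
\begin{equation}\label{eq:descent}
\langle\nabla g(y),m_y\rangle\le-\kappa|\nabla g(y)|^2,
\end{equation}
so that $m_y=0$ implies $\nabla g(y)=0$. Conversely, if $\nabla g(y)=0$, then $r_y$ is even by~\eqref{eq:balance}, and $m_y=0$.

\medskip

(ii) It must be shown that the function
\[
U(y)=V(y_0,y)-g(y)+g(y_0)
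\]
vanishes near $y_0$.

\smallskip

\emph{Step 1: $U\ge0$ on $\Y$.} For $\varepsilon>0$, let $y^\varepsilon=y+\varepsilon(1,\dots,1)$. Since $r_y\le r_{y^\varepsilon}$, relation~\eqref{eq:balance} at $y^\varepsilon$ gives
\[
H(y,\nabla g(y^\varepsilon))\le\sum_z r_{y^\varepsilon}(-z)-\sum_z r_y(z)=O(\varepsilon),
\]
uniformly in $y\in\Y$. Hence $L(y,\beta)\ge\langle\nabla g(y^\varepsilon),\beta\rangle-O(\varepsilon)$. A path from $y_0$ to $y$ of duration $T$ therefore has action at least $g(y^\varepsilon)-g(y_0^\varepsilon)-O(\varepsilon)T$. Let $\varepsilon\to0$ with the path fixed.

\smallskip

\emph{Step 2: the cost of a segment.} Let $B\subset\Yo$ be any compact convex set containing $y_0$. In the supremum defining $L$, replace $\alpha$ by $\nabla g(y)-\alpha$. By~\eqref{eq:sym} and~\eqref{eq:convex}, for $y\in B$,
\begin{equation}\label{eq:L}
L(y,\beta)-\langle\nabla g(y),\beta\rangle
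\le\sup_{\alpha\in E}\big[-\langle\alpha,\beta+m_y\rangle-\kappa|\alpha|^2\big]
=\frac{|\beta+m_y|^2}{4\kappa}.
\end{equation}
In particular, staying at $y_0$ costs nothing, so $U(y_0)=0$.

Let $\ell$ be a Lipschitz constant of $y\mapsto m_y$ on $\Y$, and let $x$ and $x+tw$ be in $B$, with $t>0$. Any path ending at $x+tw$ can be continued to $x$ with constant velocity $-w$. Integrating~\eqref{eq:L} along this segment gives
\begin{equation}\label{eq:segment}
U(x)\le U(x+tw)+\frac{t}{4\kappa}\big(|m_x-w|+\ell t|w|\big)^2.
\end{equation}
The case $|w|=1$ shows that $U$ is finite and Lipschitz on $B$.

\smallskip

\emph{Step 3: the maximum principle.} Call a compact set $D\subset\Yo$ a \emph{trap} if, for each $x\in D$, the point $x+tm_x$ belongs to $D$ for all small enough $t>0$. Then:
\begin{equation}\label{eq:max}
\text{if $U$ vanishes at the equilibria in a trap $D$, it vanishes on $D$.}
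\end{equation}
To see this, take for $B$ the convex hull of $D\cup\{y_0\}$, fix $\varepsilon>0$, and let $x$ maximize the continuous function $U-\varepsilon g$ on $D$. By~\eqref{eq:segment} with $w=m_x$ and by~\eqref{eq:descent}, as $t\downarrow0$,
\[
0\ge(U-\varepsilon g)(x+tm_x)-(U-\varepsilon g)(x)\ge\varepsilon\kappa\,t\,|\nabla g(x)|^2-O(t^2).
\]
So $\nabla g(x)=0$. By (i), $x$ is an equilibrium, and hence $U(x)=0$. For every $y\in D$, it follows that
\[
0\le U(y)\le\varepsilon\big(g(y)-g(x)\big)\le2\varepsilon\max_{\Y}|g|,
\]
and letting $\varepsilon\to0$ proves~\eqref{eq:max}.

\smallskip

\emph{Step 4: choice of the trap.} Suppose that $y_0$ is isolated among the equilibria. It is then a strict local minimum, because a nearby point with the same value of $g$ would be another local minimum, hence an equilibrium. Choose a closed ball $B\subset\Yo$ centered at $y_0$ and containing no other equilibrium, together with a level $h$ such that $g(y_0)<h<\min_{\partial B}g$. The set
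\[
D=\{y\in B:g(y)\le h\}
\]
is a compact neighborhood of $y_0$ that does not meet $\partial B$. It is a trap by~\eqref{eq:descent} and (i). Since $U(y_0)=0$, \eqref{eq:max} gives $U=0$ on $D$.

If $y_0$ is not isolated, only Step 4 changes. It is replaced by Section~\ref{sec:nonisolated}.
\end{proof}

\begin{remark}
Step 1 uses no property of $y_0$. The inequality $V(x,y)\ge g(y)-g(x)$ thus holds for all $x,y\in\Y$, boundary points included.
\end{remark}

\section{Non-isolated minima}\label{sec:nonisolated}

Let $y_0$ now be any stable equilibrium. By~\eqref{eq:max}, it suffices to show that $U$ vanishes at the equilibria close to $y_0$, and that $y_0$ has arbitrarily small neighborhoods which are traps. One classical result is used for each point.

\begin{itemize}
\item[(a)] A semialgebraic set, that is, a subset of a Euclidean space defined by finitely many polynomial equations and inequalities, has finitely many connected components. Any two points of a component are joined within it by a continuous semialgebraic path, and such a path is $C^1$ outside a finite set of times. See~\cite[Chapter 2]{BCR}.
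\item[(b)] (\L ojasiewicz's inequality.) If $F$ is real analytic near $y_0$ and $F(y_0)=0$, there are $b>0$ and $\theta\in(0,1)$ such that $|\nabla F|\ge b|F|^\theta$ near $y_0$. See~\cite[Section 6]{BM}.
\end{itemize}

\subsection{Nearby equilibria}

The set of equilibria is compact and semialgebraic, since $m_y$ is polynomial in $y$. By (a), the component $M$ of $y_0$ in this set contains all the equilibria close enough to $y_0$. Apply~\eqref{eq:segment} on the convex hull of $M$, with $t=1$ and $m_x=0$. Exchanging the two endpoints as well, one gets
\[
|U(x)-U(x')|\le\frac{(1+\ell)^2}{4\kappa}\,|x-x'|^2\qquad(x,x'\in M).
\]
Along a path given by (a), $U$ is therefore continuous and has zero derivative outside a finite set of times. So $U=U(y_0)=0$ on $M$.

\subsection{A small trap}

The construction adapts the argument by which local minima of analytic functions are shown to be stable for gradient flows~\cite{AK}. Set $F=g-g(y_0)$. Let $B\subset\Yo$ be a closed ball with center $y_0$ and radius $R$, so small that $F\ge0$ and (b) hold on $B$, and that all the equilibria in $B$ belong to $M$. By~\eqref{eq:balance},
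\[
2m_y=\sum_z z\,r_y(z)\big(1-e^{\langle\nabla g(y),z\rangle}\big),
\]
so $|m_y|\le c|\nabla g(y)|$ on $B$ for some constant $c$. Choose $\Lambda$ such that $\Lambda(1-\theta)\kappa b>2Rc$, and define
\[
\Phi(y)=|y-y_0|^2+\Lambda F(y)^{1-\theta},\qquad D=\{y\in B:\Phi(y)\le R^2/2\}.
\]
The set $D$ is a compact neighborhood of $y_0$ that does not meet $\partial B$.

Let $x\in D$ with $m_x\ne0$. Then $\nabla g(x)\neq0$, so $x$ is not a local minimum and $F(x)>0$. Thus $\Phi$ is differentiable at $x$, and~\eqref{eq:descent} and (b) give
\begin{align*}
\langle\nabla\Phi(x),m_x\rangle
&\le2Rc\,|\nabla g(x)|-\Lambda(1-\theta)\kappa\,F(x)^{-\theta}|\nabla g(x)|^2\\
&\le\big(2Rc-\Lambda(1-\theta)\kappa b\big)|\nabla g(x)|<0.
\end{align*}
Hence $D$ is a trap. The equilibria in $D$ lie in $M$, where $U=0$, so $U=0$ on $D$ by~\eqref{eq:max}. This completes the proof of Theorem~\ref{thm:main} for every stable equilibrium.\qed

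\end{document}
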